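# Forgetting to Be Cautious: A Worst-Case Threshold at $\gamma^2A=1$ for $k$-of-$N$ CFR with Regret Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that has found a cautious policy can lose it again as optimization continues. For discounted MDPs with reward uncertainty, Mohammedalamen et al. (2025) show that all but a $q$ fraction of the first $T$ policies of $k$-of-$N$ counterfactual regret minimization (CFR) have error $O(1/(q\sqrt T))$. We determine how far this guarantee can be improved when the local learner is regret matching. Fix the discount factor $\gamma$ and the number of actions $A\ge3$, and let $q\le1/4$ and $T$ be large. If $\gamma^2A<1$, the worst-case error has order $1/\sqrt{qT}$. If $\gamma^2A>1$, the order $1/(q\sqrt T)$ is attained, and for $\gamma\ge3/4$ so is the original dependence on $A$ and $\gamma$. On both sides of the threshold, we also find the worst-case dependence on the number of states $S$. The upper bounds hold for all $k\le N$. The lower bounds use instances that depend on $T$ and need $N$ to be at least of order $S(k+\log T)$. The case $\gamma^2A=1$ remains open.

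## 1 Introduction

An agent that is trained and then deployed is only as cautious as the policy it holds when training stops. Suppose that a simulated car has learned to avoid an unfamiliar obstacle. Its return then no longer depends on what a collision costs, so even its least favorable reward model may regard collisions as attractive. The next update can steer the car back toward the obstacle. We call this a *relapse*.

Mohammedalamen et al. (2025) obtain cautious behavior by applying $k$-of-$N$ CFR (Chen & Bowling, 2012) to a learned belief over reward functions. They prove that the best iterate in a continuing Markov decision process (MDP) has error at most $\varepsilon^T=O(1/\sqrt T)$, regardless of the number of states. Following Johanson et al. (2012), they then use Markov's inequality to bound the error of a random iterate by $\varepsilon^T/q$, with additional failure probability $q$. To our knowledge, no published result improves this dependence on $q$ or shows it to be necessary. The question matters because each iteration consumes $N$ trained reward models, and the bound asks for a number of iterations proportional to $1/q^2$.

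We make three contributions, under the restrictions given in the abstract:

1. We construct MDPs and beliefs on which the factor $1/q$ is necessary whenever $\gamma^2A>1$.
2. We prove matching upper bounds for $\gamma^2A\ne1$. They give the worst-case order of the $n$-th largest error jointly in $n$, $T$ and $S$. Over all MDP sizes and run lengths, the worst-case number of iterates with error at least $\varepsilon$ has order $\varepsilon^{-\max\{2,\ \log A/\log(1/\gamma)\}}$.
3. We show that a rescaled form of regret matching$^+$ achieves $1/\sqrt{qT}$ for every discount factor.

Section 2 explains the threshold with an example, and Section 3 fixes the setting. Section 4 describes the hard tasks, and Section 5 states the results. Sections 6 and 7 discuss limitations and impact. The appendices contain related work and all proofs.

## 2 A Motivating Example

An agent sees an unfamiliar image. It can ask for help, earning $0$, or guess, earning an unknown $u\in[-1,1]$. While it always asks for help, an arbitrarily small unrelated reward can decide which sampled model is worst. If that model has $u>0$, the agent starts guessing with some probability $w$. The next worst model has $u=-1$, and the agent retreats.

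This relapse adds $w$ to the cumulative regret of asking for help, and a larger regret makes the policy harder to move. One state can therefore relapse only about $1/w^2$ times.

To obtain more relapses, the agent must be led to fresh states. It can choose among $A^\ell$ states at depth $\ell$. Sharing $n$ relapses among them allows each relapse to have size about $\sqrt{A^\ell/n}$, which is then discounted by $\gamma^\ell$. The resulting error, $\sqrt{(\gamma^2A)^\ell/n}$, grows with depth exactly when $\gamma^2A>1$.

This count is only intuition. Regret matching moves away from a branch as soon as it starts losing, so a construction must hold the agent there. It must also generate every reward from one fixed belief.

## 3 Forgetting to Be Cautious

**Markov Decision Processes.** We consider finite MDPs with at most $S$ states, $A$ actions, known transitions, a known initial distribution and a discount factor $\gamma\in[0,1)$. Write $H=1/(1-\gamma)$. Rewards lie in $[-U,U]$, policies are stationary, and returns are multiplied by $1-\gamma$. Under reward function $r$, policy $\pi$ has return $v(\pi;r)$, state values $v_s(\pi;r)$, action values $Q_s(a,\pi;r)$ and advantages $\rho_s(a,\pi;r)=Q_s(a,\pi;r)-v_s(\pi;r)$.

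**Robust Optimization.** A belief is a distribution over reward functions. Draw $N$ independent samples from it, and let $f(\pi)$ be the expected average of the $k$ smallest returns of $\pi$. The *error* of $\pi$ is $\Delta(\pi)=\max_{\pi'}f(\pi')-f(\pi)$.

**The Algorithm.** Each state starts with regret vector $R_s^0=0$. On iteration $t$:

1. The distribution $\pi^t(\cdot|s)$ is proportional to $[R_s^{t-1}]^+$, and is uniform if this vector is zero.
2. Among $N$ fresh samples, the $k$ worst for $\pi^t$ are averaged into $r^t$. Ties may be broken by any rule.
3. The regrets become $R^t_s=R^{t-1}_s+\rho^t_s$, where $\rho_s^t=\rho_s(\cdot,\pi^t;r^t)$.

This is standard regret matching (Hart & Mas-Colell, 2000), as used in the theory of Mohammedalamen et al. (2025). Their pseudocode instead clips each instantaneous regret, and we do not study that rule.

**Measuring Relapses.** Let $\Delta_{(n)}$ be the $n$-th largest of $\Delta(\pi^1),\dots,\Delta(\pi^T)$. For $n=\lfloor qT\rfloor+1$, it is the smallest error level that a uniformly chosen iterate exceeds with probability at most $q$. Theorem 2 of Mohammedalamen et al. (2025) states that, with probability at least $1-p$,

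$$\sum_{t=1}^T\Delta(\pi^t)\le T\varepsilon^T:=2UH\sqrt{AT}+4U\sqrt{2T\log(1/p)}.\tag{1}$$

Hence $\Delta_{(n)}\le T\varepsilon^T/n$. This gives the bound $\varepsilon^T/q$ in their Theorem 3.

## 4 Hard Tasks

We take $U=1$ and build the tasks in three steps. In the first two, regret matching receives a prescribed sequence of reward functions, which we call a *script*.

**A Single Gate.** A gate has a decision state and its own absorbing state. At the decision state, the action *wait* stays in place and pays $0$. The other $A-1$ actions *enter* the absorbing state. Entering pays $u$, as does every action in the absorbing state. If the total probability of entering is $x$, the gate's value is $Wu$, where

$$W=\frac{x}{1-\gamma+\gamma x}.$$

A gate is *at rest* if waiting has positive regret and entering has nonpositive regret, so that $W=0$. A *pulse of size $w$* starts at rest and takes two iterations. The first chooses $u>0$ so that the next policy has $W=w$. The second sets $u=-1$.

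**A Tree of Gates.** Take a tree of depth $D$ whose internal nodes at depth $\ell$ have $b_\ell$ children. Here $b_\ell=A$ for $\ell<D-1$ and $2\le b_{D-1}\le A$. The $J=A^{D-1}b_{D-1}$ leaves are gates, and every edge also has its own *side gate*. We allow $D=0$, meaning a single gate with $J=1$, and otherwise assume $\gamma>0$.

At depth $\ell$, action $a\le b_\ell$ follows edge $a$, and surplus actions follow edge 1. Following an edge leads to its side gate with probability $\chi_\ell=1/(4(\ell+1)^2)$, and to the child otherwise. Since $\sum_\ell\chi_\ell<1/2$, the discounted weight of a path satisfies

$$\Omega_\ell:=\prod_{i<\ell}\gamma(1-\chi_i)\ge\gamma^\ell/2.$$

Each leaf will perform $\nu$ pulses of size $w$, each costing $\varepsilon=\Omega_Dw$ at the root. Before a branch suffers these losses, side gates impose the same total loss on its competitors. Define

$$y_\ell=\frac{J\nu\varepsilon}{A^\ell b_\ell\,\Omega_\ell\,\gamma\chi_\ell},\qquad \nu_\ell=\Big\lceil4y_\ell+\frac{4b_\ell y_\ell^2}{AH^2}\Big\rceil,\qquad w_\ell=\frac{y_\ell}{\nu_\ell}.\tag{2}$$

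The script consists of one initializing iteration followed by Visit(root).

> **Algorithm 1: Visit($s$), for $s$ at depth $\ell$.**
> If $s$ is a leaf, perform $\nu$ pulses of size $w$ there. Otherwise, for $a=1,\dots,b_\ell$:
> 1. If $a>1$, switch the policy at $s$ to action $a$ using tiny rewards.
> 2. At the side gates of the other edges of $s$, simultaneously perform $\nu_\ell$ pulses of size $w_\ell$.
> 3. Visit child $a$.

**From a Script to a Belief.** We add two absorbing states with tiny rewards. The policy at one records which part of the script is running, and the policy at the other records the parity of $t$. They make the scripted $r^t$ the unique worst reward function for $\pi^t$. The belief is uniform on the script's $O(J)$ distinct reward functions, so the algorithm follows the script when $N$ is large enough. Appendix B gives the details.

## 5 Tight Bounds for $k$-of-$N$ CFR in Continuing MDPs

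The tasks above yield our main result.

**Theorem 1.** *Let $A\ge3$, $S\ge4$, $\gamma\in[0,1)$, $1\le n<T/2$, $p\in(0,1)$ and*

$$N\ge16S\,(k+\log(T/p)).\tag{3}$$

*There are an MDP and a belief on which, with probability at least $1-p$,*

$$\Delta_{(n)}\ge c\,UH\sqrt{\frac An}\,\min\Big\{\sqrt{\frac Tn},\ \Phi\Big\},\qquad \Phi=\max_{\ell=0,1,\dots}\gamma^\ell\sqrt{\min\Big\{A^\ell,\ S,\ \frac n{AH^2}\Big\}}.$$

*The constant $c>0$ depends only on $A$ and $\gamma$. It is absolute if $\gamma\ge3/4$ or $\gamma^2A\le1$.*

Above the threshold, $\Phi$ can be made arbitrarily large, so Markov's inequality loses only a constant factor.

**Corollary 1.** *Let $A\ge3$, $\gamma^2A>1$ and $0<q\le1/4$. Put $S=A^\ell$ for the least integer $\ell$ with $(\gamma^2A)^\ell\ge1/q$. If $T\ge SAH^2/q$ and (3) holds, there is an instance on which, with probability at least $1-p$, more than $qT$ of the first $T$ policies have error at least*

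$$\frac c2\cdot\frac{U\sqrt A}{(1-\gamma)\,q\sqrt T}.$$

For $\gamma\ge3/4$ and constant $p$, this is $\varepsilon^T/q$ up to an absolute constant. For the upper bounds, define

$$\mu=\gamma\sqrt A,\qquad\kappa=\frac{\log(1/\gamma)}{\log A},\qquad\Lambda=\sum_{\ell\ge0}\gamma^\ell\sqrt{\min\{A^\ell,S\}}.$$

Note that $\gamma^2A>1$ exactly when $\kappa<1/2$.

**Theorem 2.** *Take any MDP, belief, $k\le N$, $n\le T$ and $p\in(0,1)$, and let $m=\lceil\log(1/p)\rceil$. With probability at least $1-p$,*

$$\Delta_{(n)}\le30U\,\frac{\Lambda\sqrt A+\sqrt m}{\sqrt n}.$$

*If $\gamma^2A>1$, it also holds with probability at least $1-p$ that*

$$\Delta_{(n)}\le\frac{25U}\kappa\Big(\frac{\mu\sqrt A}{\mu-1}+\sqrt m\Big)n^{-\kappa}.$$

Together with (1), the two theorems determine the rate.

**Corollary 2.** *Fix $A\ge3$, $p\in(0,1)$ and $\gamma$ with $\gamma^2A\ne1$. For $S\ge4$ and $1\le n<T/2$, let*

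$$E=\begin{cases}n^{-1/2}&\text{if }\gamma^2A<1,\\[2pt] \min\big\{\sqrt T/n,\ \ S^{1/2-\kappa}/\sqrt n,\ \ n^{-\kappa}\big\}&\text{if }\gamma^2A>1.\end{cases}$$

*Every instance has $\Delta_{(n)}=O(UE)$ with probability at least $1-p$. Under (3), some instance has $\Delta_{(n)}=\Omega(UE)$ with probability at least $1-p$. The constants depend only on $A$, $\gamma$ and $p$.*

When $S$, $T$ and $N$ are unrestricted, the rate becomes $n^{-\min\{1/2,\kappa\}}$. The worst-case number of iterates with error at least $\varepsilon U$ therefore has order $\varepsilon^{-\max\{2,1/\kappa\}}$ as $\varepsilon\to0$.

The construction relies on states whose regrets stay small for a long time. Removing that possibility removes the threshold.

**Theorem 3.** *Replace the regret update as follows: $R_s^t$ is $[R_s^{t-1}+\rho_s^t]^+$ rescaled to Euclidean norm $2U\sqrt{At}$, with the all-ones direction used if that vector is zero. Then the first bound of Theorem 2 holds with $H$ in place of $\Lambda$, for every $\gamma$ and $S$.*

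The proofs are in Appendices B and C.

## 6 Conclusions and Future Work

How far the random-iterate guarantee can be improved depends on whether branching outweighs squared discounting. For contextual bandits, such as the image tasks of Mohammedalamen et al. (2025), $1/q$ improves to $1/\sqrt q$ for any number of images. With the five actions and discount factor $0.99$ of their driving task, no such improvement holds uniformly over MDPs and beliefs.

Our lower bounds have limitations. They need $N$ to grow with $S$, so the rate for a small fixed $N$ may be better. They use instances tailored to $T$ with very small rewards, and they do not predict behavior in a particular gridworld. We also leave open $A=2$ and the boundary $\gamma^2A=1$, where our bounds differ by a factor of order $\log S$.

## 7 Broader Impact

A small average error during training does not certify the policy that is deployed. Practitioners should evaluate that policy on fresh reward models, or use an update with a stronger guarantee for individual iterates. Neither step protects against a belief that misjudges the hazards.

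## A Related Work

For **CFR against a best response**, Johanson et al. (2012) introduced the random-iterate guarantee and Lockhart et al. (2019) added a best-iterate guarantee. Mohammedalamen et al. (2025) carried both to continuing MDPs. These are the closest results to ours.

Work on **regret matching in potential games** uses the monotonicity of the regret norm, which we reprove in Lemma 4. It also uses negative regrets to delay actions (Anagnostides et al., 2025; Lin et al., 2026). The latter paper employs pulses, and auxiliary players that set initial regrets. Those results concern Nash gaps rather than the distribution of errors under a robust objective.

From the analysis of **individual iterates in convex optimization**, we borrow the comparison with an earlier iterate (Shamir & Zhang, 2013). Realizing a planned trajectory with a piecewise linear objective follows Nemirovski and Yudin (1983) and Harvey et al. (2019). Ou and Wang (2026) use a pulse schedule to rule out uniform last-iterate rates for AdaGrad.

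In **reinforcement learning theory**, counting inaccurate policies over a whole run is the viewpoint of Dann et al. (2017). The sum of maximal state probabilities that underlies Lemma 5 is a form of the coverability of Xie et al. (2023). Theorem 3 rescales the regret matching$^+$ update of Tammelin (2014).

## B Proof of the Lower Bound

Regret matching is invariant under positive scaling, so $U=1$ in all proofs. Write $\mathbf 1_a$ for the indicator vector of action $a$.

**Lemma 1.** *Give a gate $u=-1$ on iteration 1, and $u=0$ whenever it is not pulsing afterward. If $0<w\le1/4$ and $\nu w^2\le AH^2/4$, it can perform $\nu$ pulses of size $w$ with $|u|\le1$, and is at rest between them. All pulses after the first use the same rewards.*

*Proof.* The advantage of waiting is $-(1-\gamma)Wu$, and that of each entering action is $(1-W)u$. Let $\bar w\in(0,1)$ be the value of $W$ under the uniform policy. After iteration 1, waiting has regret $h_0=(1-\gamma)\bar w$ and entering has regret $-(1-\bar w)$. The gate is at rest, and $u=0$ changes nothing.

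We have $W=w$ exactly when $x/(1-x)=(1-\gamma)w/(1-w)$. This holds when the regret of each entering action is $\theta$ times that of waiting, where

$$\theta=\frac{(1-\gamma)w}{(A-1)(1-w)}\le\frac{2w}{AH}\le\frac16.$$

Put $h_i=h_0+i(1-\gamma)w$. Pulse $i$ first raises the entering regret to $\theta h_{i-1}$. Its second iteration moves the waiting regret to $h_i$ and the entering regret to $\theta h_{i-1}-(1-w)$. The latter is negative because

$$\theta h_{i-1}\le\frac16+\frac{2\nu w^2}{AH^2}\le\frac23.$$

The first pulse starts with $u=\theta h_0+1-\bar w$. Every later pulse starts with $u=\theta(1-\gamma)w+1-w$. Both values lie in $(0,1]$. ∎

**Lemma 2.** *If $w$ and $\nu$ satisfy the conditions of Lemma 1, the script of Section 4 can be carried out so that:*

1. *rewards at internal nodes are proportional to a free parameter $\eta>0$, on which the policies do not depend;*
2. *every gate that is not at rest on iteration $t$ has $u=-1$ on that iteration;*
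3. *on the second iteration of each leaf pulse, the policy chooses the path to that leaf with probability one, and all other gates are at rest;*
4. *the iterations after the first split into at most $8J$ consecutive blocks (two if $D=0$), within each of which the reward function depends only on the parity of $t$.*

*Proof.* Unspecified rewards are zero. A side gate at depth $\ell$ performs at most $b_\ell\nu_\ell$ pulses. By (2), $w_\ell\le1/4$ and $b_\ell\nu_\ell w_\ell^2\le AH^2/4$. Lemma 1 therefore applies to every gate and gives property 2.

Call a node *settled on $a$* if $a$ is its only action with positive regret.

*Initialization.* Give all gates $u=-1$, and all internal nodes the reward vector $H\eta(\mathbf 1_1-\mathbf 1/A)$. This vector has mean zero under the uniform policy. All gates have the same value, so by induction all nodes of a given depth do too. Each node thus has advantage vector $\eta(\mathbf 1_1-\mathbf 1/A)$ and settles on action 1.

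*Switching.* Suppose that all gates rest and node $s$ is settled on $a$, with regrets $R$. If $\rho$ is orthogonal to the policy at $s$, the reward vector $H\rho$ at $s$ leaves all state values zero. It adds $\rho$ to $R$ and changes no other regrets. To switch to $a'$, first use $\rho=(R(a)-R(a'))\mathbf 1_{a'}$, which makes $a$ and $a'$ equally likely. Then use $\rho=R(a)(\mathbf 1_{a'}-\mathbf 1_a)$, which settles $s$ on $a'$.

*Visiting.* We use induction from the leaves to prove the following claim. During Visit($s$), the value of a depth-$\ell$ node $s$ is $-\varepsilon/\Omega_\ell$ on the second iteration of each leaf pulse, and zero otherwise. This holds for leaves.

Consider round $a$ at an internal node, which is settled on $a$ after step 1. While it remains settled, actions following edge $a$ have zero advantage. Let $a'$ follow another edge.

- During step 2, the advantages of $a'$ are nonpositive and sum to $-\gamma\chi_\ell y_\ell$.
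- During step 3, there are $J\nu/(A^\ell b_\ell)$ leaf pulses. By induction, each gives $a'$ an advantage of $\gamma(1-\chi_\ell)\varepsilon/\Omega_{\ell+1}=\varepsilon/\Omega_\ell$. Its other advantages are zero.

By (2), the two totals cancel, and every partial sum is nonpositive. The node therefore stays settled on $a$, and its regrets return to their values after step 1. A node with no pulsing gate below it has zero advantages during a pulse. This proves the claim and property 3. It also shows that the regrets used in each switch are proportional to $\eta$, which gives property 1.

Finally, each switch is one block, and each run of pulses is at most two blocks: its first pulse and the remainder. There are at most $\frac32A^{D-1}\le J$ internal nodes and at most $2J$ edges. Counting three blocks per edge and two per leaf gives property 4. ∎

**Lemma 3.** *Suppose that this script has $T_0\le T$ iterations and at most $S-1$ blocks, and that (3) holds. After adding two states, there is a belief for which $\Delta_{(J\nu)}\ge\varepsilon/4$ with probability at least $1-p$.*

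*Proof.* Add two absorbing states, called clocks. Start at the root with probability $1/2$ and at each clock with probability $1/4$. At a clock with reward vector $\phi$, the value is $\langle\pi,\phi\rangle$. The advantages are $\phi-\langle\pi,\phi\rangle\mathbf 1$, up to the factor $1-\gamma$, which we omit.

*The block clock.* On iteration 1, use $\phi=(1,1,-3,\dots,-3)$, whose uniform mean is negative. Actions 1 and 2 receive equal regrets above 1, and the others receive negative regrets.

In block $i$, use $\phi=\beta_i\mathbf 1+\sigma_i\mathbf 1_1$, where $1/(2T_0)\ge\sigma_1>\sigma_2>\dots>0$. The regret of action 1 increases, all others decrease, and that of action 2 stays positive. The probability $x^t$ of action 1 is therefore strictly increasing for $t\ge2$, and it does not depend on the $\beta_i$.

Choose $z_i$ strictly between the last $x^t$ of block $i$ and the first of block $i+1$. Set $\beta_1=0$ and $\beta_{i+1}=\beta_i+(\sigma_i-\sigma_{i+1})z_i$. For $t\ge2$, the value under block $i+1$ minus the value under block $i$ is

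$$(\sigma_i-\sigma_{i+1})(z_i-x^t).$$

The current block thus has strictly the smallest value among all blocks. That value is at most $2\sigma_1<1$, while the reward of iteration 1 has value 1. At $t=1$, only the reward of iteration 1 has negative value.

*The parity clock.* Use $\phi=\mathbf 1_1/2$ at $t=1$, $\mathbf 1_2$ at even $t$, and $\mathbf 1_1$ at odd $t\ge3$. Then $R^t(1)-R^t(2)$ is $1/2$ for odd $t$ and $-1/2$ for even $t$. Other actions never have positive regret. Some regret is positive after iteration 1, and this persists by Lemma 4 below. So action 1 is strictly more likely than action 2 at even $t$, and strictly less likely at odd $t\ge3$. Of the rewards $\mathbf 1_1$ and $\mathbf 1_2$, the scripted one always has the smaller value.

*Combining the parts.* The gates contribute to $v(\pi^t;r)$ a nonnegative combination of their rewards $u$, with zero weight on resting gates. By property 2, $r^t$ minimizes this contribution.

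Scale the block clock's rewards to magnitude at most $\varepsilon/16$. Next scale down the parity clock's rewards, and then $\eta$, until they also obey this bound and overturn none of the finitely many earlier strict comparisons. No policy changes. Now $r^t$ is the unique minimizer of $v(\pi^t;\cdot)$ among the script's distinct reward functions.

*Sampling.* There are at most $2S$ such functions. Let the belief be uniform on them. The number of copies of $r^t$ among $N$ samples is binomial with mean at least $8(k+\log(T/p))$. By the Chernoff bound at half the mean, it is below $k$ with probability at most $p/(eT)$. With probability at least $1-p$, the algorithm therefore follows the whole script.

*The error.* Take the second iteration $t$ of a leaf pulse. By property 3, any reward function in the belief gives $\pi^t$ a return within $\varepsilon/16$ of $\varepsilon u/2$, where $u$ is its reward at that leaf. Since $T\ge3$, we have $p/(eT)<1/8$. The $k$ worst samples thus all have $u=-1$ with probability at least $7/8$, and

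$$f(\pi^t)\le-\tfrac38\varepsilon+\tfrac1{16}\varepsilon.$$

A policy that waits at every gate has $f\ge-\varepsilon/16$. Hence $\Delta(\pi^t)\ge\varepsilon/4$ on each of these $J\nu$ iterations. ∎

**Proof of Theorem 1.** Let $G=H\sqrt{A/n}\min\{\sqrt{T/n},\Phi\}$, and note that $G\le1$. Let $\ell^*$ attain $\Phi$, and put

$$M=\min\{A^{\ell^*},\ S/9,\ n/(AH^2)\},\qquad\text{so that}\qquad\Phi\le3\gamma^{\ell^*}\sqrt M.$$

*Case 1: $\gamma^2A\le1$, or $M<2$, or $n>T/24$.* Each of these conditions gives $G\le5\min\{1,H\sqrt{A/n}\}$. Use a single gate with $\nu=n$ and $w=\frac14\min\{1,H\sqrt{A/n}\}$. This takes four states and $2n+1\le T$ iterations. Lemma 3 gives $\Delta_{(n)}\ge G/80$.

*Case 2: otherwise.* Let $J$ be the largest number at most $M$ of the form $A^{D-1}b$ with $D\ge1$ and $2\le b\le A$. Then $J\ge M/2$ and $D\le\ell^*$, so $\gamma^D\sqrt J\ge\Phi/5$. The instance has at most $7J+2\le S$ states, and the script has at most $8J\le S-1$ blocks. Define

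$$Z=\gamma^{-2}\sum_{\ell\ge0}\frac{(\ell+1)^4}{(\gamma^2A)^\ell},\qquad \nu=\lceil n/J\rceil,\qquad\varepsilon=\min\Big\{\frac{\gamma^DH}8\sqrt{\frac{AJ}n},\ \frac{H\sqrt{AT}}{80\,n\sqrt Z}\Big\}.$$

Here $1\le Z<\infty$, so $\varepsilon\ge G/(80\sqrt Z)$. Since $JAH^2\le n$, we have $n\le J\nu\le4n/3$. The pulse size satisfies $w=\varepsilon/\Omega_D\le\frac14H\sqrt{AJ/n}\le\frac14$, and $\nu w^2\le AH^2/4$.

It remains to count iterations. By (2) and the AM–GM inequality, steps 1 and 2 at one depth-$\ell$ node take at most

$$b_\ell(2+2\nu_\ell)\le4b_\ell+8b_\ell y_\ell+\frac{8(b_\ell y_\ell)^2}{AH^2}\le8AH^2+\frac{12(b_\ell y_\ell)^2}{AH^2}$$

iterations. There are $A^\ell$ nodes at depth $\ell<D$, and at most $J$ internal nodes in all. From $\Omega_\ell\ge\gamma^\ell/2$ we get $\sum_\ell A^\ell(b_\ell y_\ell)^2\le64Z(J\nu\varepsilon)^2$. Therefore

$$T_0\le1+2J\nu+8JAH^2+\frac{768Z(J\nu\varepsilon)^2}{AH^2}\le12n+\frac T2\le T.$$

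Lemma 3 gives $\Delta_{(n)}\ge G/(320\sqrt Z)$. If $\gamma\ge3/4$, then $\gamma^2A\ge27/16$, so $Z$ is bounded by an absolute constant. ∎

**Proof of Corollary 1.** Take $n=\lfloor qT\rfloor+1$. Since $qT\ge SAH^2\ge12$, we have $n<2qT\le T/2$ and $n/(AH^2)\ge S$. Hence $\Phi\ge(\gamma^2A)^{\ell/2}\ge q^{-1/2}\ge\sqrt{T/n}$. Theorem 1 gives $\Delta_{(n)}\ge cH\sqrt{AT}/n$, and $n<2qT$ finishes the proof. ∎

## C Proofs of the Upper Bounds

Let $B_s^t=\|[R_s^t]^+\|_2$ and $\delta_s^t=B_s^t-B_s^{t-1}$.

**Lemma 4.** *At every state, $0\le(B^t)^2-(B^{t-1})^2\le4A$. Moreover, for $i\le j$,*

$$\sum_{t=i}^j\langle x,\rho^t\rangle\le B^j-B^{i-1}$$

*holds for $x=\pi^i(\cdot|s)$. If $i=1$, it holds for every distribution $x$.*

*Proof.* We have $\langle[R^{t-1}]^+,\rho^t\rangle=0$ and $\|\rho^t\|_2^2\le4A$. Therefore

$$(B^t)^2\le\|[R^{t-1}]^++\rho^t\|_2^2\le(B^{t-1})^2+4A,\qquad (B^{t-1})^2=\langle[R^{t-1}]^+,R^t\rangle\le B^{t-1}B^t.$$

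Next, $\langle x,R^{i-1}\rangle=\|x\|_2B^{i-1}$. This is immediate if $i=1$ or $B^{i-1}>0$. Otherwise every policy so far was uniform, so the coordinates of $R^{i-1}$ sum to zero and both sides vanish. Subtract this identity from $\langle x,R^j\rangle\le\|x\|_2B^j$ and use $\|x\|_2\le1$. ∎

Fix $\lambda>0$. Call $t\le T$ *bad* if $\Delta(\pi^t)>\lambda$, and let $X(\lambda)$ count the bad iterations. The *anchor* $\hat\pi^t$ of a bad iteration is the latest earlier iterate that is not bad, or a fixed optimal policy if there is none. Put $Y_t=v(\hat\pi^t;r^t)-v(\pi^t;r^t)$.

Both badness and the anchor are determined before $r^t$ is sampled. The anchor's average return on any $k$ samples is at least its average on its own worst $k$. Conditioning on the past therefore gives, for bad $t$,

$$\mathbb E_{t-1}Y_t\ge f(\hat\pi^t)-f(\pi^t)\ge\Delta(\pi^t)-\lambda.\tag{4}$$

**Lemma 5.** *On every run, for every $L\in\{0,1,\dots,\infty\}$,*

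$$\sum_{t\text{ bad}}Y_t\le\sqrt{8A\,X(\lambda)}\sum_{\ell<L}\gamma^\ell\sqrt{\min\{A^\ell,S\}}+2\gamma^LX(\lambda).$$

*Proof.* Let $P_\ell^\pi(s)$ be the probability that $\pi$ is in state $s$ after $\ell$ steps. The Bellman equations give

$$v_s(\hat\pi)-v_s(\pi)=\langle\hat\pi(\cdot|s),\rho_s(\cdot,\pi)\rangle+\gamma\,\mathbb E\big[v_{s'}(\hat\pi)-v_{s'}(\pi)\big],$$

where $s'$ follows $s$ under $\hat\pi$. Unrolling $L$ times yields a truncated performance difference lemma (cf. Kakade, 2003):

$$Y_t\le\sum_{\ell<L}\gamma^\ell\sum_sP_\ell^{\hat\pi^t}(s)\,\langle\hat\pi^t(\cdot|s),\rho_s^t\rangle+2\gamma^L.$$

Split the bad iterations into maximal intervals, on each of which the anchor is constant. Extend each interval that does not start at 1 by the preceding iteration. That iteration's policy is the anchor, so its inner products are zero. The extended intervals are disjoint and have total length at most $2X(\lambda)$.

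Fix $\ell$. On each extended interval, let $\omega_t(s)$ be $P_\ell^{\hat\pi}(s)$ for its anchor $\hat\pi$, and let $\omega_t(s)=0$ elsewhere. By Lemma 4, the depth-$\ell$ terms sum to at most

$$\gamma^\ell\sum_s\sum_t\omega_t(s)\,\delta_s^t.\tag{5}$$

Comparing path probabilities with those of the uniform policy shows that $\omega_t(s)\le c(s):=\min\{1,A^\ell P_\ell^{\rm unif}(s)\}$. Also $\sum_sc(s)\le\min\{A^\ell,S\}$.

For one state, the partial sums $C_t=\sum_{i\le t}\omega_i(s)\delta_s^i$ satisfy $C_t\le c(s)B_s^t$. Hence

$$C_t^2-C_{t-1}^2\le c(s)\,\omega_t(s)\,\delta_s^t\,(B_s^t+B_s^{t-1})\le4A\,c(s)\,\omega_t(s).$$

Summing over $t$ and applying Cauchy–Schwarz over states gives

$$\sum_s\sum_t\omega_t(s)\delta_s^t\le\sum_s\sqrt{4A\,c(s)\sum_t\omega_t(s)}\le\sqrt{8A\min\{A^\ell,S\}\,X(\lambda)}.\qquad∎$$

The next lemma converts such a pathwise bound into an error bound.

**Lemma 6.** *Let $0<\alpha\le1/2$ and $K\ge0$, and let $m\ge1$ be an integer. Suppose that $\sum_{t\text{ bad}}Y_t\le K\,X(\lambda)^{1-\alpha}$ on every run and for every $\lambda$. Then, with probability at least $1-e^{-m}$,*

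$$\Delta_{(n)}\le\frac5\alpha\,(K+\sqrt{8m})\,n^{-\alpha}.$$

*Proof.* Write $\|\cdot\|_m$ for the $L^m$ norm of a random variable. Let $\bar X(\lambda)=\|X(\lambda)\|_m$ and $V=\sum_{t\text{ bad}}(\mathbb E_{t-1}Y_t-Y_t)$.

Since $|Y_t|\le2$, Hoeffding's lemma gives $\mathbb E\exp(\vartheta V-2\vartheta^2X(\lambda))\le1$ for every $\vartheta>0$. The positive part of this exponent exceeds $z$ with probability at most $e^{-z}$, so its $L^m$ norm is at most $m$. Thus $\|V^+\|_m\le2\vartheta\bar X(\lambda)+m/\vartheta$. Optimizing $\vartheta$ gives $\|V^+\|_m\le\sqrt{8m\bar X(\lambda)}$.

By (4), $\alpha\lambda\,X((1+\alpha)\lambda)\le KX(\lambda)^{1-\alpha}+V^+$. Put $K'=K+\sqrt{8m}$. Taking norms and using Jensen's inequality, whenever $\bar X(\lambda)\ge1$ we have

$$\alpha\lambda\,\bar X((1+\alpha)\lambda)\le K'\bar X(\lambda)^{1-\alpha}.\tag{6}$$

Let $F=\sup\{\lambda\bar X(\lambda)^\alpha:\bar X(\lambda)\ge1\}$, with $F=0$ if the set is empty. It is finite because $\bar X\le T$ and errors are at most 2. If $\lambda'=(1+\alpha)\lambda$ has $\bar X(\lambda')\ge1$, then $\bar X(\lambda)\ge1$ too, and (6) gives

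$$\lambda'\bar X(\lambda')^\alpha\le(1+\alpha)(K'/\alpha)^\alpha F^{1-\alpha}.$$

Taking the supremum yields $F\le(1+\alpha)^{1/\alpha}K'/\alpha\le eK'/\alpha$.

Now set $\lambda=(eK'/\alpha)(e/n)^\alpha$, which is at most the claimed bound. If $n\le2$, then $\lambda\ge2$ and there is nothing to prove. Otherwise $\bar X(\lambda)\le\max\{1,n/e\}=n/e$. Markov's inequality for the $m$-th moment gives $\Pr[X(\lambda)\ge n]\le e^{-m}$, and $X(\lambda)<n$ implies $\Delta_{(n)}\le\lambda$. ∎

**Proof of Theorem 2.** Lemma 5 with $L=\infty$ allows $\alpha=1/2$ and $K=\Lambda\sqrt{8A}$ in Lemma 6. This gives the first bound.

Suppose $\mu>1$. For $X=X(\lambda)\ge1$, choose $L=\lceil\log_AX\rceil$, which is permitted because Lemma 5 holds pathwise. Since $\gamma=A^{-\kappa}$ and $\mu=A^{1/2-\kappa}$,

$$\gamma^L\le X^{-\kappa},\qquad\sum_{\ell<L}\mu^\ell\le\frac\mu{\mu-1}X^{1/2-\kappa}.$$

Lemma 6 with $\alpha=\kappa$ and $K=2+\sqrt{8A}\,\mu/(\mu-1)$ gives the second bound. ∎

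**Proof of Corollary 2.** If $\mu<1$, then $\Lambda\le1/(1-\mu)$. If $\mu>1$, splitting the sum at $\lceil\log_AS\rceil$ gives $\Lambda\le(\mu/(\mu-1)+H)S^{1/2-\kappa}$. The upper bound follows from (1) and Theorem 2, using failure probability $p/3$ for each inequality.

For the lower bound, taking $\ell=0$ gives $\Phi\ge1/(H\sqrt A)$. This suffices if $\mu<1$ or $n<AH^2$. Otherwise take $\ell=\lfloor\log_A\min\{S,n/(AH^2)\}\rfloor$, which gives

$$\Phi\ge\big(\min\{S,n\}/(AH)^2\big)^{1/2-\kappa}.$$

Substitute these bounds into Theorem 1. ∎

**Proof of Theorem 3.** Now $B_s^t=2\sqrt{At}$ at every state. Orthogonality gives $\|[R^{t-1}+\rho^t]^+\|_2^2\le4At$, so rescaling never shrinks the vector. Hence $R^t\ge R^{t-1}+\rho^t$ coordinatewise, and

$$\sum_{t=i}^j\langle x,\rho^t\rangle\le\langle x,R^j\rangle-\langle x,R^{i-1}\rangle.$$

The second claim of Lemma 4 follows as before, and so does (5).

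The increments $\delta^t$ are now the same at all states and decrease in $t$. The double sum in (5) is therefore at most the sum of the first $2X(\lambda)$ increments, which is $\sqrt{8A\,X(\lambda)}$. Sum over all depths and apply Lemma 6 with $\alpha=1/2$ and $K=H\sqrt{8A}$. ∎
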